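\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{0,1\}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\Com}{\mathsf{Com}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Ext}{\mathsf{Ext}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\score}{\mathrm{score}}

\title{Differential Privacy and Sublinear Time\\ Can Be Maximally Incompatible}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
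\maketitle

\begin{abstract}
Blocki, Fichtenberger, Grigorescu and Mukherjee (ITCS 2025) gave a problem on databases of size $m$ that takes $O(m^{2/3}\log m)$ queries without privacy and $\Omega(m/\log m)$ queries with differential privacy. We show that the gap can be as wide as the model permits. For every $\eta>0$ we construct a function, defined on all databases, that can be approximated with $O(1)$ queries, and also in linear time under pure differential privacy, but that no private algorithm can approximate without reading $(1-\eta)m$ bits. The lower bound is unconditional. It holds for every error below $1/2$, and even when $\delta$ is a constant close to the success probability. The constant bound is attained with constantly many rows; with $n$ rows it becomes $O(\log n)$.
\end{abstract}

\section{Introduction}

An algorithm that runs on a large collection of personal records is often asked to meet two demands. Its output should say little about any one person, which is captured by \emph{differential privacy} (DP)~\cite{DMNS06}. It should also inspect little of the data, which is the concern of \emph{sublinear-time algorithms}. The two demands frequently help each other, since a record that is rarely read is rarely exposed.

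Blocki, Fichtenberger, Grigorescu and Mukherjee~\cite{BFGM25} showed that they can also conflict. Their problem has a DP algorithm running in time $O(m)$ and a non-private algorithm running in time $O(m^{2/3}\log m)$, while every $(1/3,1/3)$-accurate, $(O(1),o(1/n))$-DP algorithm makes $\Omega(m/\log m)$ queries. This leaves room for an optimistic picture in which privacy, whenever it is achievable at all, costs at most a small polynomial in the query complexity. We show that its cost is not bounded by any function of the query complexity.

\paragraph{The Model.} We work in the model of~\cite{BFGM25}. A database $D\in\bits^{n\times d}$ has one row per person and size $m=nd$. An \emph{attribute query} returns one bit of $D$, and queries may be adaptive. A problem is a function $f\colon\bits^{n\times d}\to[0,1]^k$, to be approximated in every coordinate. There is no promise on the input: accuracy and privacy must hold on all databases.

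\paragraph{Why One-Way Marginals Do Not Suffice.} The problem of~\cite{BFGM25} asks for the $d$ column means of a database whose rows are secret-shared. A non-private algorithm must decode at least one row, and a private one needs only $\tilde O(\sqrt d)$ rows. The two complexities are therefore about $d$ and $d^{3/2}$. For a larger gap, the private algorithm has to need something other than additional samples of what the non-private algorithm already sees.

\paragraph{Our Contribution.} We prove the following separation. Hidden constants may depend on $\eta$.

\begin{theorem}\label{thm:intro}
For every $\eta\in(0,1/10]$ there are constants $C$ and $k$ with the following property. For all $n\ge C$ and $d\ge C\log n$ there is a function $f\colon\bits^{n\times d}\to[0,1]^k$ such that, with $m=nd$:
\begin{enumerate}
\item $f$ has an $(\eta,\eta)$-accurate $(\eta,0)$-DP algorithm with query and time complexity $O(m)$.
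\item $f$ has an $(\eta,\eta)$-accurate non-private algorithm with query complexity $O(\log n)$. It runs in time $O(\log n)$ after a data-independent precomputation of time $O(m^\eta)$.
\item Let $\eps\le1/\eta$ and $\delta\ge0$. For every $(\eps,\delta)$-DP algorithm $\cA$ making at most $(1-\eta)m$ queries, there is a database $D$ with
\[\Pr\big[\|\cA(D)-f(D)\|_\infty<1/2\big]\le\delta+\eta .\]
\end{enumerate}
\end{theorem}

Fixing $n=C$ gives $O(1)$ queries against $(1-\eta)m$. On the databases considered in~\cite{BFGM25}, where $n\approx\sqrt d$, we get $O(\log m)$ against $(1-\eta)m$.

\begin{center}
\begin{tabular}{l|c|c}
 & \cite{BFGM25} & Theorem~\ref{thm:intro}\\ \hline
non-private queries & $O(m^{2/3}\log m)$ & $O(\log n)$, so $O(1)$ for $n=C$\\
non-private time, in total & $O(m^{2/3}\log m)$ & $O(m^\eta)$\\
private queries needed & $\Omega(m/\log m)$ & $(1-\eta)m$\\
$\delta$ ruled out at success probability $2/3$ & $o(1/n)$ & every $\delta<2/3-\eta$\\
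linear-time algorithm & approximate DP & pure DP\\
output dimension & about $m^{2/3}$ & $O(1)$
\end{tabular}
\end{center}

If $\eta$ tends to $0$ slowly enough, we obtain one family of problems that defeats every constant $\eps$ and every constant $\delta<2/3$. Its private query complexity is $(1-o(1))m$, and its non-private query complexity grows as slowly as we like. Some growth is necessary: a constant-query problem that can be solved privately can be solved privately, with three times the error, while skipping a constant fraction of the input (Proposition~\ref{prop:skip}). The error $1/2$ in Item~3 is also optimal, as a constant output achieves it.

Our function is built for the separation, and its constants are very large. Unlike one-way marginals it is not an average over rows, and its rows play different roles. If one insists that the function be invariant under permuting the rows, the best possible non-private complexity in such a separation is $\Theta(n)$ (Corollary~\ref{cor:sym}). This is again $O(1)$ for constant $n$, and it is $O(m^{1/3})$ for $n\approx\sqrt d$. We do not know whether the factor $\log n$ in Theorem~\ref{thm:intro} is needed.

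\subsection{Technical Overview}

\paragraph{Hints.} We start with $k$ one-way marginals over constantly many \emph{witness rows}. They can be computed with $O(1)$ queries. If $k$ is a large enough constant, a fingerprinting argument shows that they cannot be released privately. Now suppose that the remaining rows, which we call the \emph{vault}, store a \emph{hint}: a coarse approximation of each marginal. A private algorithm can release the hint in place of the marginals. We let $f$ be the vector of marginals multiplied by a number $\phi\in[0,1]$ that measures how well the hint fits. Since $\phi$ is a single number of low sensitivity, it too can be released privately. So $f$ has a private algorithm on all inputs.

\paragraph{Locks.} The non-private algorithm must now estimate $\phi$, and yet a sublinear algorithm must not learn the hint. We write each hint in unary and commit to each digit with a \emph{lock}. A lock is a long string that hides a bit from anyone who reads only a small fraction of it. With a key, the bit can be verified in a few queries. Without a key, it can be extracted by reading the whole lock. Each witness row carries keys only for digits that its own data already determine. The digit at the rounding boundary stays locked. Thus the keys certify that the hint is good without revealing which good hint it is.

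\paragraph{Reaching $(1-\eta)m$.} Our basic lock comes from a quantum LDPC code, used as a purely classical object. Its key is about as long as the lock, whereas we need a key that fits in one row for a lock that fills $n$ rows. We shorten the key with expander walks, which costs the factor $\log n$. We then encode all locks together, so that reading a $1-\eta$ fraction of the database reveals only a tiny fraction of each lock. The output of such a reader is almost independent of the hint. If it were private and accurate, it would release the marginals privately without a hint, which is impossible.

\section{Related Work}

The closest work is~\cite{BFGM25}, and we know of no larger published separation in its model. On the positive side, sufficiently accurate approximation algorithms for real-valued functions of low sensitivity can be made private~\cite{BGMZ23}, as can many graph property testers~\cite{FGMS26}. Separations for space appear in~\cite{DSWZ23,ELM26}. The query lower bounds of~\cite{LRSS25,SS25,BLMS26} count evaluations of a black-box statistic, not bits of the database.

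Our construction draws on several known ideas. Bun, Ullman and Vadhan~\cite{BUV18} connected fingerprinting codes to DP, and Section~\ref{sec:warm} is a variant of the code of Boneh and Shaw~\cite{BS98}. Locking schemes are due to Kilian, Petrank and Tardos~\cite{KPT97}; our variant adds a fast extractor. Locally checkable proofs were placed inside the input by Fischer and Fortnow~\cite{FF06} to separate testing models, and by Ullman and Vadhan~\cite{UV11} to show hardness of private synthetic data. Ben-Eliezer, Fischer, Levi and Rothblum~\cite{BFLR20} recursively compose shared secrets that have checkable openings, much as Lemma~\ref{lem:compose} does.

The linear system in our basic lock is of the kind used by Hopkins and Lin~\cite{HL22} against sum-of-squares proofs. Its hiding property is an instance of the correspondence between CSS codes and zero-knowledge codes~\cite{RW26}. The key shortening adapts Maurer's randomized cipher~\cite{Mau92}, with expander walks as in Lu~\cite{Lu04}. The vault combines additive sharing for each authorized set~\cite{BL88}, expander-based amplification~\cite{AEL95}, and extraction by modular sums~\cite{KZ07}. The score in our private algorithm follows the deletion-based mechanisms of~\cite{LRSS25,SS25}.

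\section{Preliminaries}

Logarithms are to base $2$. Two databases are \emph{neighbors} if they differ in at most one row.

\begin{definition}[Differential Privacy~\cite{DMNS06}]
$\cA$ is $(\eps,\delta)$-DP if $\Pr[\cA(D)\in E]\le e^\eps\Pr[\cA(D')\in E]+\delta$ for all neighbors $D,D'$ and all events $E$.
\end{definition}

\begin{definition}[Accuracy]
$\cA$ is $(\alpha,p)$-accurate for $f$ if $\Pr[\|\cA(D)-f(D)\|_\infty\le\alpha]\ge1-p$ for every $D$.
\end{definition}

Adding independent $\Lap(s/\eps)$ noise to each coordinate of a vector of $\ell_1$-sensitivity $s$ is $(\eps,0)$-DP~\cite{DMNS06}. Privacy parameters add under composition, and $\Pr[|\Lap(b)|>x]=e^{-x/b}$.

Query complexity is worst-case. Time is measured on a RAM with $O(\log m)$-bit words, where drawing a uniform index or a Laplace variable takes one step. The lower bound places no limit on time.

\begin{definition}[Simulator]
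Let $\Enc$ be a randomized map on strings. A \emph{simulator} for $\Enc$ is a randomized procedure that has query access to $y$ and answers queries to $\Enc(y)$ one at a time. For every $y$ and every adaptive querier, the transcript must have exactly the distribution it has against one sample of $\Enc(y)$.
\end{definition}

Simulators need not be efficient, and repeated queries count once. Simulators can be nested, and simulators of independent encodings can be run side by side with independent coins. In both cases exactness follows by replacing one encoding at a time and regarding everything else as the querier.

We use two published constructions. The first is the family of quantum Tanner codes of Leverrier and Z\'emor~\cite{LZ22}, with the decoder of Gu, Pattison and Tang.

\begin{theorem}[{\cite[Section 2.5, Theorems 12 and 13]{GPT23}}]\label{thm:css}
There are constants $\gamma_0,c_0>0$ and an infinite increasing sequence of lengths, each at most $c_0$ times the previous one, such that the following holds. For each length $N$ one can construct, in time $\mathrm{poly}(N)$, matrices $H_X,H_Z$ over $\mathbb F_2$ with $N$ columns, at most $c_0N$ rows, and at most $c_0$ ones in each row and column. Their row spaces $R_X,R_Z$ satisfy:
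\begin{enumerate}
\item[(a)] $R_Z$ is a proper subspace of $\ker H_X$.
\item[(b)] Every vector in $\ker H_Z$ of weight at most $\gamma_0N$ lies in $R_X$.
\item[(c)] A deterministic $O(N)$-time algorithm, given $H_Xe$ for some $e$ of weight at most $\gamma_0N$, returns an element of $e+R_Z$.
\end{enumerate}
\end{theorem}

The lengths in that construction are a fixed multiple of $|\mathrm{PSL}_2(q^i)|$ for a fixed $q$, which gives the bounded ratio.

The second is the Gabber--Galil expander~\cite{GG81} (see~\cite[Section 8]{HLW06}), made lazy and raised to a constant power.

\begin{theorem}\label{thm:exp}
For every $\omega>0$ there is a power of two $\Delta$ such that, for every perfect square $N$, there are permutations $\sigma_1,\dots,\sigma_\Delta$ of $[N]$, computable in $O(1)$ time, whose average permutation matrix $W$ satisfies $\|W-J\|\le\omega$. Here all entries of $J$ equal $1/N$, and the norm is the spectral norm.
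\end{theorem}

Let $X,Y\subseteq[N]$ have densities $\mu_X,\mu_Y$, and let $\Pi_X,\Pi_Y$ be the coordinate projections. Writing $W=J+(W-J)$ gives
\begin{gather}
\|\Pi_YW\Pi_X\|\le\sqrt{\mu_X\mu_Y}+\omega,\label{eq:walk}\\
\mu_X\mu_Y\le\omega^2\quad\text{if $\sigma_e(X)\cap Y=\emptyset$ for all $e$.}\label{eq:mix}
\end{gather}

\section{Locks and Vaults}

\begin{definition}[Lock]
An \emph{$(N,K,q,\gamma,\xi)$-lock} has three algorithms. The randomized map $\Com$ takes a bit $b$ to a string $z\in\bits^N$ and a key $\pi\in\bits^K$. The randomized algorithm $\Test(b,z,\pi)$ reads at most $q$ bits of $(z,\pi)$ and accepts or rejects. The map $\Ext\colon\bits^N\to\bits$ is deterministic. We require:
\begin{itemize}
\item \emph{Completeness.} $\Test(b,z,\pi)$ always accepts if $(z,\pi)$ is an output of $\Com(b)$.
\item \emph{Binding.} For all strings $z,\pi$ and for $b\ne\Ext(z)$, $\Test(b,z,\pi)$ rejects with probability at least $\gamma$.
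\item \emph{Hiding.} The map $b\mapsto z$ has a simulator that, for each $b$ and each querier, reads $b$ during the first $\gamma N$ queries with probability at most $\xi$.
\end{itemize}
A simulator that reads $b$ is said to \emph{peek}. A family of locks is \emph{efficient} if $\Test$ takes time $O(q)$ and $\Ext$ takes time $O(N)$, given a table that depends only on the parameters.
\end{definition}

\subsection{Locks with Constant Query Complexity}

\begin{lemma}\label{lem:basic}
For each length $N$ in Theorem~\ref{thm:css} there is an efficient $(N,O(N),O(1),\gamma_0,0)$-lock whose table is computable in time $\mathrm{poly}(N)$.
\end{lemma}

\begin{proof}
By Gaussian elimination, find $v\in\ker H_X\setminus R_Z$ and $u\in R_Z^\perp$ with $\langle u,v\rangle=1$. The table holds the code, $u$ and $v$. Let $\Com(b)$ draw $\pi$ uniformly and set
\[z=H_Z^{\mathsf T}\pi+bv .\]
$\Test$ checks one uniformly random coordinate of this equation, which involves at most $c_0+1$ bits. Completeness is immediate. $\Ext$ runs the decoder on $H_Xz$ to get $\hat e$ and returns $\langle u,z+\hat e\rangle$. It returns $0$ if the decoder fails or exceeds its time bound.

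Suppose $\Test(b,z,\pi)$ rejects with probability less than $\gamma_0$. Then $z=H_Z^{\mathsf T}\pi+bv+e$ with $e$ of weight less than $\gamma_0N$. We have $H_Xz=H_Xe$ by (a), so $z+\hat e\in bv+R_Z$ by (c). Hence $\Ext(z)=b$, which proves binding.

Let $Q\subseteq[N]$ have size at most $\gamma_0N$. A vector supported on $Q$ and orthogonal to $R_Z$ lies in $R_X$ by (b), so it is orthogonal to $v$. Therefore $v|_Q\in R_Z|_Q$, and $z|_Q$ is uniform on $R_Z|_Q$ for both values of $b$. So the conditional distribution of each of the first $\gamma_0N$ answers, given the earlier ones, does not depend on $b$. The simulator samples from these conditional distributions and peeks only afterwards.
\end{proof}

\begin{lemma}[Composition]\label{lem:compose}
An outer $(N_1,K_1,q_1,\gamma_1,\xi_1)$-lock and an inner $(N_2,K_2,q_2,\gamma_2,\xi_2)$-lock yield a lock with parameters
\[\big(N_1N_2,\ \ N_1+K_1+N_1K_2,\ \ q_1(1+q_2),\ \ \gamma_1\gamma_2/2,\ \ \xi_1+2\xi_2/\gamma_1\big).\]
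If both locks are efficient, then so is the new one, using just their two tables.
\end{lemma}

\begin{proof}
Draw $(y,\pi)\leftarrow\Com_1(b)$, and then $(z_a,\pi_a)\leftarrow\Com_2(y_a)$ independently for $a\in[N_1]$. The new string is $z=(z_a)_a$ and its key is $(y,\pi,(\pi_a)_a)$. The test runs $\Test_1(b,y,\pi)$. For each position $a$ of $y$ that this run reads, it also runs $\Test_2(y_a,z_a,\pi_a)$ with fresh coins. It accepts if all runs accept. Let $y'_a=\Ext_2(z_a)$ and $\Ext(z)=\Ext_1(y')$. Completeness and efficiency are clear.

Let $b\ne\Ext(z)$, and let the key be arbitrary. With probability at least $\gamma_1$, the outer coins are such that $\Test_1(b,y',\pi)$ rejects. With these coins, $\Test_1(b,y,\pi)$ either rejects or reads a position with $y_a\ne y'_a$. In the second case the inner test at $a$ rejects with probability at least $\gamma_2$. This proves binding.

To simulate $z$, run an inner simulator for each $a$. When it peeks, obtain $y_a$ from the outer simulator. We bound the number of these requests during the first $\gamma_1\gamma_2N_1N_2/2$ queries. Since the outer simulator is exact, we may do so with a true sample $y$, and condition on it. At most $\gamma_1N_1/2$ inner simulators receive more than $\gamma_2N_2$ queries. The expected number that peek within their first $\gamma_2N_2$ queries is at most $\xi_2N_1$. By Markov's inequality, there are at most $\gamma_1N_1$ requests in all, except with probability $2\xi_2/\gamma_1$. The outer simulator peeks during its first $\gamma_1N_1$ requests with probability at most $\xi_1$.
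\end{proof}

For the rest of this section, fix a constant $\kappa\in(0,1)$. Hidden constants may depend on it.

\begin{corollary}\label{cor:long}
For every real $M\ge1$ there is an efficient $(N,O(N),O(1),\Omega(1),0)$-lock with $M\le N=O(M)$ whose table is computable in time $O(M^\kappa)$.
\end{corollary}

\begin{proof}
Take the shortest lock from Lemma~\ref{lem:basic} of length at least $M^{1/t}$, and compose $t$ copies of it. Its length is $O(M^{1/t})$, so for a large enough constant $t$ its table takes time $O(M^\kappa)$.
\end{proof}

\subsection{Shortening the Key}

\begin{lemma}\label{lem:short}
For every $n\ge2$ there is an efficient $(N',O(\log n),O(\log n),\Omega(1),1/n)$-lock with $n\log n\le N'=O(n\log n)$ whose table is computable in time $O(n^\kappa)$.
\end{lemma}

\begin{proof}
Take the $(N,K,q,\gamma,0)$-lock of Corollary~\ref{cor:long} with $M=n$. Pad its key with zeros so that $K$ is a perfect square and $N\le K=O(n)$. Let $\lambda=\lceil2\log K\rceil$, and take permutations of $[K]$ from Theorem~\ref{thm:exp} with $\omega=1/4$.

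The new key is a uniform $s\in[\Delta]^\lambda$. For $a\in[K]$, put $a_0=a$ and $a_l=\sigma_{s_l}(a_{l-1})$, and call $\{(l,a_l):0\le l\le\lambda\}$ the \emph{path} of $a$. For fixed $s$, the paths partition $\{0,\dots,\lambda\}\times[K]$. To commit to $b$, draw $(z,\pi)$ from the old lock. Then draw arrays of bits $Z$ and $Y$ uniformly subject to
\[z_a=\bigoplus_{l=1}^{\lambda}Z(l,a)\quad(a\in[N]),\qquad \pi_a=\bigoplus_{l=0}^{\lambda}Y(l,a_l)\quad(a\in[K]).\]
The new string is $(Z,Y)$, of length $N'=\lambda N+(\lambda+1)K$. For arbitrary $Z,Y,s$, the same equations define $z$ and $\pi$, and $z$ does not depend on $s$. The new test and extractor apply the old ones to these strings. Completeness, binding and efficiency carry over.

We prove hiding for $Q=\min\{\gamma,1/4\}\lambda N=\Omega(N')$ queries. The simulator draws $s$ itself and answers with fresh uniform bits, with two exceptions.
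\begin{itemize}
\item If a query to $Z$ asks for the last missing term of some $z_a$, it obtains $z_a$ from the old simulator and answers accordingly.
\item If a query to $Y$ completes a path, or the number of queries exceeds $Q$, it peeks. From then on it samples from the true conditional distribution given $b$, $s$ and the transcript.
\end{itemize}
Any proper subset of the terms of one parity is uniform, and independent of $(z,\pi)$ and of the terms of the other parities. So the simulation is exact for every $s$. The old simulator receives at most $Q/\lambda\le\gamma N$ queries and never peeks.

It remains to bound the probability that a path is completed within $Q$ queries. This probability is unchanged if we answer all queries to $Y$ with fresh bits, because the two experiments agree until a path is completed. In the modified experiment, the sets $X_l=\{a:Y(l,a)\text{ is queried}\}$ are independent of $s$. Their densities satisfy $\sum_{l=0}^\lambda\mu_l\le Q/K\le\lambda/4$. Given these sets, the expected number of completed paths is
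\[\mathbf 1^{\mathsf T}\Pi_{X_\lambda}W\Pi_{X_{\lambda-1}}\cdots W\Pi_{X_0}\mathbf 1
\le K\prod_{l=1}^\lambda\Big(\sqrt{\mu_l\mu_{l-1}}+\frac14\Big)
\le K\Big(\frac1\lambda\sum_{l=0}^\lambda\mu_l+\frac14\Big)^{\lambda}
\le K2^{-\lambda},\]
by \eqref{eq:walk} and the AM--GM inequality. This is at most $1/K\le1/n$.
\end{proof}

\begin{theorem}\label{thm:lock}
There are constants $\gamma,c>0$, depending only on $\kappa$, such that for all $n\ge2$ and real $M\ge\log n$ there is an efficient $(N,K,q,\gamma,c/n)$-lock with
\[nM\le N\le cnM,\qquad K\le cM,\qquad q\le c\log n .\]
Its table is computable in time $O((nM)^\kappa)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:compose}. The outer lock is that of Corollary~\ref{cor:long} with parameter $M/\log n$, and the inner lock is that of Lemma~\ref{lem:short}.
\end{proof}

\subsection{The Vault Encoding}

The next encoding has two purposes. It makes a reader of almost everything no stronger than a reader of almost nothing, and it can be decoded with any $r$ of its parts missing.

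\begin{lemma}\label{lem:vault}
For all $\beta,\zeta\in(0,1)$ and $r\ge1$ there are integers $g>r$ and $T_0$ such that the following holds for every perfect square $N$ and every $T\ge T_0$. There is a randomized map $\Enc$ from $\bits^N$ to strings made of $g$ \emph{parts} of $NT$ bits each. For every $r$-subset $S\subseteq[g]$ there is a map $\Dec_S\colon\bits^{gNT}\to\bits^N$. They satisfy:
\begin{enumerate}
\item $\Dec_S(\Enc(y))=y$ always.
\item $\Dec_S$ ignores the parts in $S$, and each of its output bits is computable in time $O(T)$.
\item $\Enc$ has a simulator that, for every $y$ and every querier making at most $(1-\beta)gNT$ queries, reads at most $\zeta N$ bits of $y$ with probability at least $1-\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $g>8r/\beta$, and take permutations of $[N]$ from Theorem~\ref{thm:exp} with $\omega^2=\beta\zeta/(8(r+1))$. Put $p=2^{\Delta\binom gr}$. Split part $i$ into \emph{blocks} $(i,1),\dots,(i,N)$ of $T$ bits each. The \emph{value} $\val(i,a)$ of a block is its Hamming weight modulo $p$. Index the binary digits of a value by pairs $(S,e)$, where $S$ is an $r$-subset of $[g]$ and $e\in[\Delta]$. Bit $a$ of $\Dec_S$ is
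\begin{equation}\label{eq:dec}
\bigoplus_{i\notin S}\ \bigoplus_{e\in[\Delta]}\val(i,\sigma_e(a))_{S,e}.
\end{equation}
Distinct pairs $(S,a)$ use disjoint sets of digits. $\Enc(y)$ draws all digits uniformly subject to \eqref{eq:dec} being equal to $y_a$ for all $S$ and $a$. It then draws each block independently and uniformly among the strings of the required value. Items 1 and 2 follow, provided $T_0\ge p$.

\emph{One block.} Let $T'=\lceil(1-\beta/2)T\rceil$ and $\rho=\beta\zeta/4$. A block of value $v$ starts with a given $x\in\bits^{T'}$ with probability
\[2^{-T'}\cdot\frac{\Pr[\mathrm{Bin}(T-T',1/2)\equiv v-|x|\pmod p]}{\Pr[\mathrm{Bin}(T,1/2)\equiv v\pmod p]}.\]
As $T\to\infty$, the numerator and denominator both tend to $1/p$, uniformly in $v$ and $x$. Choose $T_0$ so that the fraction is at least $1-\rho$ for all $T\ge T_0$.

A block can then be generated as follows. Declare it \emph{leaky} with probability $\rho$, independently of everything else. If it is not leaky, draw its first $T'$ bits uniformly. If it is leaky, draw them from the residual distribution, which depends on $v$. Draw the other bits from their conditional distribution given $v$ and the first $T'$ bits.

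\emph{The simulator.} Given the values, the blocks are independent, and the distribution of each is invariant under permuting its positions. So we may answer the $l$-th distinct query to a block with the $l$-th bit generated for it. The simulator \emph{opens} all leaky blocks at the start, and opens any other block at its $(T'+1)$-st query. Queries to closed blocks get fresh uniform bits.

On opening a block, the simulator samples the digits of its value one at a time. Each is a fresh uniform bit, unless it is the last missing term of a sum \eqref{eq:dec}. In that case the simulator reads $y_a$ and solves for the digit. This simulation is exact. It reads $y_a$ only if, for some $S$, all blocks $(i,\sigma_e(a))$ with $i\notin S$ and $e\in[\Delta]$ are open.

\emph{Counting.} Queries open at most $(1-\beta)gNT/T'\le(1-\beta/2)gN$ blocks. By Markov's inequality, at most $\beta gN/4$ blocks are leaky with probability at least $1-\zeta$. In that case at least $\beta gN/4$ blocks stay closed. Since $rN+\beta gN/8<\beta gN/4$, some $r+1$ parts have at least $\beta N/8$ closed blocks each.

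For each of these $r+1$ parts $i$, let $X_i$ be the set of $a$ such that $(i,\sigma_e(a))$ is open for every $e$. By \eqref{eq:mix}, $|X_i|\le8\omega^2N/\beta=\zeta N/(r+1)$. Every $S$ misses one of these parts, so every position read from $y$ lies in some $X_i$. This proves Item 3.
\end{proof}

\section{Lower Bound}

Fix $\eta\in(0,1/10]$ and define the constants
\[L=\lceil4/\eta\rceil,\quad P=\lceil8\eta^{-2}\ln(3/\eta)\rceil,\quad h=LP,\quad n_w=\lceil2h/\eta\rceil,\quad \nu=\eta e^{-1/\eta}/8 .\]
Choose an integer $k_0$ with
\begin{equation}\label{eq:k0}
\binom{n_w}{h}\exp\Big(-\frac{k_0}{8h^2(h+1)^2}\Big)\le\nu,
\end{equation}
and let $k=k_0\binom{n_w}h$. Rows $1,\dots,n_w$ are the \emph{witness rows}. Assign to each output coordinate $j\in[k]$ an $h$-subset $I_j\subseteq[n_w]$, using every $h$-subset exactly $k_0$ times. For $i\in I_j$, let $\rk_j(i)\in[h]$ be the rank of $i$ in $I_j$.

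\subsection{Warm Up: Marginals without Hints}\label{sec:warm}

A \emph{type vector} $t\in\{0,\dots,h\}^k$ gives each witness row $i\in I_j$ the bit
\[x_{ij}(t)=\mathbf 1[\rk_j(i)\le t_j].\]
The mean of these bits over $I_j$ is $t_j/h$. Call $t$ and $t'$ \emph{adjacent at $i$} if, whenever $t_j\ne t'_j$, we have $i\in I_j$ and $\{t_j,t'_j\}=\{\rk_j(i)-1,\rk_j(i)\}$. In that case only the bits of row $i$ differ.

\begin{lemma}\label{lem:trace}
Let $\cM$ be a randomized map from type vectors to $\mathbb R^k$. Suppose that $\Pr[\cM(t)\in E]\le e^\eps\Pr[\cM(t')\in E]+\delta'$ for all adjacent $t,t'$ and all events $E$. Then, for uniformly random $t$,
\[\Pr\big[\|\cM(t)-t/h\|_\infty<1/2\big]\le\delta'+(1+e^\eps)\nu+\eta/2 .\]
\end{lemma}

\begin{proof}
Let $s$ be the probability on the left, and put $\tau=k_0/(2h(h+1))$. Round an output to a nearest $a\in\bits^k$. For an $h$-subset $I$ and its element $i$ of rank $u$, define
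\[Z_{I,i}(a,t)=\sum_{j:\,I_j=I}a_j\big(\mathbf 1[t_j=u]-\mathbf 1[t_j=u-1]\big).\]
Say that $(a,t)$ \emph{accuses} $i$ if $Z_{I,i}(a,t)\ge\tau$ for some $I\ni i$.

\emph{Accurate outputs accuse almost everyone.} By Hoeffding's inequality and \eqref{eq:k0}, with probability at least $1-\nu$ every $I$ has at least $k_0/(2(h+1))=h\tau$ coordinates $j$ with $I_j=I$ and $t_j=h$. Suppose this happens and the error of $\cM(t)$ is below $1/2$. Then $a_j=1$ when $t_j=h$, and $a_j=0$ when $t_j=0$. By telescoping, $\sum_{i\in I}Z_{I,i}(a,t)\ge h\tau$ for every $I$. So every $h$-subset contains an accused row, and fewer than $h\le\eta n_w/2$ rows are not accused. By averaging, some fixed row $i$ is accused with probability at least $s-\nu-\eta/2$.

\emph{Row $i$ is rarely accused.} Obtain $t'$ from $t$ as follows. For each $j$ with $i\in I_j$ and $t_j\in\{\rk_j(i)-1,\rk_j(i)\}$, draw $t'_j$ uniformly and independently from these two values. Keep the other coordinates. Then $t$ and $t'$ are adjacent at $i$.

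Let $a'$ be the rounding of $\cM(t')$. Given $t'$ and $a'$, the coordinates of $t$ that were redrawn are independent and uniform on their two values. So each $Z_{I,i}(a',t)$ is a sum of at most $k_0$ independent uniform signs. By Hoeffding's inequality and \eqref{eq:k0}, $(a',t)$ accuses $i$ with probability at most $\binom{n_w}he^{-\tau^2/(2k_0)}\le\nu$. Applying the hypothesis to each fixed pair $(t,t')$ and averaging gives $s-\nu-\eta/2\le e^\eps\nu+\delta'$.
\end{proof}

\subsection{Using Locked Hints}\label{sec:main}

\paragraph{Parameters.} We use $B=k(L+1)$ locks, indexed by $(j,\ell)\in[k]\times\{0,\dots,L\}$. Let
\[r=2P+\lceil(4B/\eta)\ln(3B/\eta)\rceil .\]
Take $\gamma,c$ from Theorem~\ref{thm:lock} with $\kappa=\eta$. Take $g,T_0$ from Lemma~\ref{lem:vault} with this $r$, with $\beta=\eta/2$, and with $\zeta=\min\{\nu/2,\gamma/(4B)\}$. All of these depend only on $\eta$. Next fix a sufficiently small constant $\theta>0$, and finally a sufficiently large integer $C\ge1/\theta$.

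Let $n\ge C$ and $d\ge C\log n$. We use the $(N,K,q,\gamma,c/n)$-lock of Theorem~\ref{thm:lock} with $M=\theta d$. Let $N^*$ be the least perfect square that is at least $BN$, so that $\theta m\le N^*\le4BN\le4Bc\theta m$. Put $n'=\lfloor(n-n_w)/g\rfloor$ and $T=\lfloor n'd/N^*\rfloor$. Then
\[gN^*T\ge m-(n_w+g)d-4gBc\theta m\qquad\text{and}\qquad K\le c\theta d .\]
Thus a small $\theta$ and a large $C$ ensure
\begin{equation}\label{eq:fit}
gN^*T\ge(1-\eta/2)m,\qquad T_0\le T\le1/\theta,\qquad k(K+1)\le d,\qquad Bc/n\le\nu/2 .
\end{equation}
(The first inequality gives $T\ge1/(8gBc\theta)$, which is at least $T_0$ for small $\theta$.)

\paragraph{Parsing a database.} Every $D\in\bits^{n\times d}$ is read as follows, and cells that are not mentioned are ignored.
\begin{itemize}
\item Witness row $i$ holds a bit $x_{ij}$ and a key $\pi_{ij}\in\bits^K$ for each $j$ with $i\in I_j$.
\item The next $gn'$ rows form $g$ groups of $n'$ rows. The first $N^*T$ cells of each group form one part of the \emph{vault} $V$.
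\item For each $r$-subset $S\subseteq[g]$, the first $BN$ bits of $\Dec_S(V)\in\bits^{N^*}$ are split into $B$ strings $z^S_{j,\ell}\in\bits^N$.
\end{itemize}
A \emph{unit} is a witness row or a part of the vault. Changing one row of $D$ changes at most one unit. Split each $I_j$ into $L$ \emph{bands} of $P$ rows, placing row $i$ in band $\ell_j(i)=\lceil\rk_j(i)/P\rceil$.

A \emph{check} is a triple $\chi=(i,j,S)$ with $i\in I_j$ and $S$ an $r$-subset of $[g]$. Running the check means running
\[\Test\big(x_{ij},\ z^S_{j,\,\ell_j(i)-x_{ij}},\ \pi_{ij}\big).\]
So a row in band $\ell$ with bit $1$ must open lock $\ell-1$ to $1$, and a row in band $\ell$ with bit $0$ must open lock $\ell$ to $0$. Let $p_\chi(D)$ be the probability that the check rejects. The check \emph{avoids} a set $U$ of units if row $i$ is not in $U$ and every part in $U$ belongs to $S$. In that case it reads nothing from $U$.

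\begin{definition}[Locked Hint Problem]
For a vector $p=(p_\chi)_\chi$ of nonnegative numbers, let
\[\Phi(p)=\max\Big\{0,\ 1-\min_U\Big(\frac{|U|}P+\frac1\gamma\max_{\chi\text{ avoids }U}p_\chi\Big)\Big\}.\]
Here $U$ ranges over all sets of units, and an empty maximum is $0$. Put $\phi(D)=\Phi(p(D))\in[0,1]$, and define
\[f_j(D)=\phi(D)\cdot\bar x_j,\qquad\text{where }\bar x_j=\frac1h\sum_{i\in I_j}x_{ij}.\]
\end{definition}

Both of our algorithms rely on the same estimate of $\phi$.

\begin{lemma}\label{lem:phi}
Given the table of the lock, one can compute in time $O(\log n)$ a random $\hat\phi$ with $\Pr[|\hat\phi-\phi(D)|>\eta/4]\le\eta/3$. For every fixed choice of the coins, $\hat\phi$ changes by at most $1/P$ between neighboring databases.
\end{lemma}

\begin{proof}
There are constantly many checks, and one run of a check takes time $O(qT)=O(\log n)$. Run each check a large constant number of times, each run with its own coins, and let $\hat p_\chi$ be the fraction of rejections. By Hoeffding's inequality, with probability at least $1-\eta/3$ we have $|\hat p_\chi-p_\chi(D)|\le\gamma\eta/4$ for all $\chi$. Since $\Phi$ is $(1/\gamma)$-Lipschitz in $\ell_\infty$, the estimate $\hat\phi=\Phi(\hat p)$ has the stated accuracy.

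Now fix the coins, and let $D$ and $D'$ agree on all units other than $o$. A check that avoids $U\cup\{o\}$ also avoids $U$, and it has the same $\hat p_\chi$ on both databases. Replacing $U$ by $U\cup\{o\}$ shows that the minimum in $\Phi$ for $D'$ exceeds the one for $D$ by at most $1/P$. The same holds with $D$ and $D'$ exchanged.
\end{proof}

\begin{theorem}\label{thm:private}
$f$ has an $(\eta,\eta)$-accurate $(\eta,0)$-DP algorithm running in time $O(m)$.
\end{theorem}

\begin{proof}
For each lock, define
\[\score_{j,\ell}=\min\big\{|U|:\ U\subseteq[g],\ \Ext(z^S_{j,\ell})=0\text{ for all $r$-subsets }S\supseteq U\big\}.\]
The set $U=[g]$ qualifies vacuously, so the minimum exists. The algorithm is:
\begin{enumerate}
\item Compute $\tilde\phi=\hat\phi+\Lap(2/(\eta P))$.
\item For each lock, set $w_{j,\ell}=1$ if $\score_{j,\ell}+\Lap(2B/\eta)>r/2$, and $w_{j,\ell}=0$ otherwise.
\item Output $(\tilde\phi\,\bar w_j)_{j\in[k]}$, where $\bar w_j=\frac1L\sum_{\ell=1}^Lw_{j,\ell}$.
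\end{enumerate}
Building the table, computing every $\Dec_S(V)$ and running the extractors takes time $O(m^\eta+N^*T)=O(m)$.

\emph{Privacy.} By Lemma~\ref{lem:phi}, Step 1 is $(\eta/2,0)$-DP for each choice of the coins of $\hat\phi$, and hence also for random coins. The scores do not depend on the witness rows. If part $o$ changes and $U$ qualified before the change, then $U\cup\{o\}$ qualifies after it, because $\Dec_S$ ignores the parts in $S$. So each score has sensitivity at most $1$, and Step 2 is $(\eta/2,0)$-DP. Step 3 is postprocessing.

\emph{Accuracy.} By Lemma~\ref{lem:phi} and the choice of $P$ and $r$, each of the following fails with probability at most $\eta/3$:
\begin{itemize}
\item $|\hat\phi-\phi|\le\eta/4$;
\item the noise in Step 1 has absolute value at most $\eta/4$;
\item all $B$ noise terms in Step 2 have absolute value at most $r/2-P$.
\end{itemize}
Assume that all three hold. The error in coordinate $j$ is at most $\eta/2+\phi\,|\bar w_j-\bar x_j|$. Since $2/L\le\eta/2$, it suffices to show that $|\bar w_j-\bar x_j|\le2/L$ when $\phi>0$.

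If $\phi>0$, there is a set $U$ of fewer than $P$ units such that $p_\chi<\gamma$ for every check that avoids $U$. Let $U_0$ be the set of vault parts in $U$. Take a witness row $i\in I_j$ outside $U$, and put $\ell=\ell_j(i)-x_{ij}$. By binding, $\Ext(z^S_{j,\ell})=x_{ij}$ for all $S\supseteq U_0$.

If $x_{ij}=0$, then $U_0$ qualifies and $\score_{j,\ell}<P$. If $x_{ij}=1$, then no $r$-subset contains both $U_0$ and a qualifying set $U'$. Hence $|U_0\cup U'|>r$, and $\score_{j,\ell}>r-P$. In both cases Step 2 gives
\begin{equation}\label{eq:agree}
w_{j,\,\ell_j(i)-x_{ij}}=x_{ij}.
\end{equation}

Each band $\ell\in[L]$ of $I_j$ has a row outside $U$, so \eqref{eq:agree} gives $w_{j,\ell-1}=1$ or $w_{j,\ell}=0$. Thus $w_{j,0}\ge w_{j,1}\ge\dots\ge w_{j,L}$, and all bands but at most one satisfy $w_{j,\ell-1}=w_{j,\ell}$. In such a band, \eqref{eq:agree} shows that every row outside $U$ has $x_{ij}=w_{j,\ell}$. Therefore $|\bar w_j-\bar x_j|\le(P+|U|)/h\le2/L$.
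\end{proof}

\begin{theorem}\label{thm:fast}
$f$ has an $(\eta,\eta)$-accurate algorithm that takes $O(\log n)$ queries and time, after a data-independent precomputation of time $O(m^\eta)$.
\end{theorem}

\begin{proof}
The precomputation builds the table of the lock. Read the $hk$ bits $x_{ij}$, compute $\hat\phi$ by Lemma~\ref{lem:phi}, and output $(\hat\phi\,\bar x_j)_{j\in[k]}$.
\end{proof}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\eps\le1/\eta$, and let $\cA$ be an $(\eps,\delta)$-DP algorithm making at most $(1-\eta)m$ queries. Then some database $D$ satisfies $\Pr[\|\cA(D)-f(D)\|_\infty<1/2]\le\delta+\eta$.
\end{theorem}

\paragraph{The hard distributions.} A \emph{hint} is an array of bits $w=(w_{j,\ell})$, one for each lock. It \emph{fits} a type vector $t$ if \eqref{eq:agree} holds with $x_{ij}=x_{ij}(t)$ for all $j$ and all $i\in I_j$. For such a pair, sample a database from $\cD(t,w)$ as follows.
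\begin{enumerate}
\item Draw $(z_{j,\ell},\pi^*_{j,\ell})\leftarrow\Com(w_{j,\ell})$ independently for all locks.
\item Concatenate the strings $z_{j,\ell}$ and pad with zeros to get $y\in\bits^{N^*}$. The vault is $\Enc(y)$.
\item Give witness row $i$ the bits $x_{ij}=x_{ij}(t)$ and the keys $\pi_{ij}=\pi^*_{j,\,\ell_j(i)-x_{ij}}$. Set all other cells to $0$.
\end{enumerate}
By completeness, no check ever rejects on such a database. Hence $\phi=1$ and $f=t/h$.

\begin{lemma}\label{lem:couple}
Every type vector has a fitting hint. If $t$ and $t'$ are adjacent, then some hint $w$ fits both, and $\cD(t,w)$ and $\cD(t',w)$ can be coupled so that the two databases are always neighbors.
\end{lemma}

\begin{proof}
Fitting is a separate condition for each $j$. For $u\in[h]$, we claim that $w_{j,\ell}=\mathbf 1[\ell<\lceil u/P\rceil]$ works both for $t_j=u-1$ and for $t_j=u$. A row $i$ with bit $1$ has rank at most $u$, so $\ell_j(i)-1<\lceil u/P\rceil$. A row $i$ with bit $0$ has rank at least $u$, so $\ell_j(i)\ge\lceil u/P\rceil$. This proves the claim, and both existence statements follow because adjacent vectors have $|t_j-t'_j|\le1$.

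For the coupling, use the same outcomes in Steps 1 and 2. If $t$ and $t'$ are adjacent at $i$, every other witness row has the same bits under both, and so it has the same keys.
\end{proof}

\begin{lemma}\label{lem:hide}
Let $w$ and $w'$ both fit $t$, and let $\cA$ make at most $(1-\eta)m$ queries. The outputs of $\cA$ on $\cD(t,w)$ and on $\cD(t,w')$ have total variation distance at most $\nu$.
\end{lemma}

\begin{proof}
Call a lock \emph{used} if Step 3 gives its key to some witness row. The set of used locks depends only on $t$, and $w$ and $w'$ agree on it by \eqref{eq:agree}.

Simulate a run of $\cA$ as follows. Sample the used locks with their keys; this determines every cell outside the vault. Answer queries to the vault with the simulator of Lemma~\ref{lem:vault}. When that simulator reads a bit of an unused lock, obtain the bit from the lock's own simulator. The whole simulation is exact. Until some lock simulator peeks, it runs identically for $w$ and $w'$. So it is enough to bound the probability of a peek.

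By \eqref{eq:fit}, $\cA$ makes at most $(1-\eta/2)^2m\le(1-\beta)gN^*T$ queries. Except with probability $\zeta\le\nu/2$, the vault simulator therefore reads at most $\zeta N^*\le\gamma N$ bits of $y$ in total. Each lock simulator peeks during its first $\gamma N$ queries with probability at most $c/n$. A peek thus has probability at most $\nu/2+Bc/n\le\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a fitting hint $w(t)$ for each $t$, and let $\cM(t)$ be the output of $\cA$ on a sample of $\cD(t,w(t))$. Let $t$ and $t'$ be adjacent, and let $w$ fit both. Apply Lemma~\ref{lem:hide}, then privacy along the coupling of Lemma~\ref{lem:couple}, and then Lemma~\ref{lem:hide} again. For every event $E$, this gives
\begin{align*}
\Pr[\cM(t)\in E]&\le\Pr[\cA(\cD(t,w))\in E]+\nu\\
&\le e^\eps\Pr[\cA(\cD(t',w))\in E]+\delta+\nu\\
&\le e^\eps\Pr[\cM(t')\in E]+\delta+(1+e^\eps)\nu .
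\end{align*}
Recall that $f=t/h$ on the support of $\cD(t,w(t))$. By Lemma~\ref{lem:trace}, for uniform $t$ and $D\sim\cD(t,w(t))$, the error of $\cA$ is below $1/2$ with probability at most
\[\delta+2(1+e^\eps)\nu+\eta/2\le\delta+4e^{1/\eta}\nu+\eta/2=\delta+\eta .\]
By averaging, the same bound holds for some fixed $D$.
\end{proof}

Theorems~\ref{thm:private}, \ref{thm:fast} and~\ref{thm:main} together prove Theorem~\ref{thm:intro}.

\subsection{Symmetric Problems and Tightness}

Call a function \emph{symmetric} if permuting the rows of the database does not change its value.

\begin{corollary}\label{cor:sym}
For every $\eta\in(0,1/10]$ there is a constant $C'$ such that, for all $n,d\ge C'$, some symmetric function with $O(1)$ output coordinates satisfies Items 1 and 3 of Theorem~\ref{thm:intro} and has an $(\eta,\eta)$-accurate algorithm making $O(n)$ queries. Conversely, if a symmetric function satisfies Item 3, then every $(\eta,\eta)$-accurate algorithm for it makes at least $(1-2\eta)n$ queries.
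\end{corollary}

\begin{proof}
Let $f_0$ be the function of Theorem~\ref{thm:intro} with parameter $\eta/2$, on $n_0$ rows and $d_0=d-\log n_0$ columns, where $n_0$ is a large constant power of two. Read each row of $D$ as a tag in $[n_0]$ followed by a payload of $d_0$ bits. Let row $i$ of $\Psi(D)$ be the XOR of all payloads with tag $i$. The function $f=f_0\circ\Psi$ is symmetric.

Changing one row of $D$ changes at most two rows of $\Psi(D)$. So running the $(\eta/2,0)$-DP algorithm on $\Psi(D)$ gives Item 1. The non-private algorithm reads all tags, and then answers each of the $O(1)$ queries to $\Psi(D)$ with at most $n$ queries to $D$.

For Item 3, let $\cA$ be $(\eps,\delta)$-DP with at most $(1-\eta)m$ queries. Fix the tags so that each occurs at least $\lfloor n/n_0\rfloor$ times. Given $D_0$, let $\cA_0$ run $\cA$ on payloads that are uniform subject to $\Psi(D)=D_0$. For neighbors $D_0,D_0'$, the resulting databases can be coupled to differ in one payload, so $\cA_0$ is $(\eps,\delta)$-DP. Sampling lazily, $\cA_0$ reads a bit of $D_0$ only when $\cA$ asks for the last of its shares. It therefore makes at most
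\[\frac{(1-\eta)nd}{\lfloor n/n_0\rfloor}\le(1-\eta/2)n_0d_0\]
queries, if $C'$ is large enough. Item 3 for $f_0$ and averaging over the payloads give Item 3 for $f$.

For the converse, suppose an $(\eta,\eta)$-accurate algorithm makes at most $q<(1-2\eta)n$ queries. Run it on a uniformly random permutation of the rows, which preserves accuracy. Each newly visited row is uniform among the unvisited ones, so any fixed row is visited with probability at most $q/n$. The resulting algorithm is $(0,q/n)$-DP and succeeds with probability at least $1-\eta>q/n+\eta$. This contradicts Item 3.
\end{proof}

\begin{proposition}\label{prop:skip}
Suppose $f$ has an $(\alpha,1/3)$-accurate algorithm $\cA$ making at most $q$ queries, and an $(\alpha,p)$-accurate $(\eps,\delta)$-DP algorithm $\cM$. Then $f$ has a $(3\alpha,p)$-accurate $(\eps,\delta)$-DP algorithm making at most $m-\lfloor m/2^{q+2}\rfloor$ queries.
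\end{proposition}

\begin{proof}
For fixed coins, $\cA$ is a decision tree that mentions fewer than $2^q$ cells. Let $F$ consist of the $\lfloor m/2^{q+2}\rfloor$ cells that are least likely to be mentioned. The tree mentions a cell of $F$ with probability at most $1/4$. Let $D^0$ be $D$ with the cells of $F$ set to $0$. Since $1/3+1/3+1/4<1$, some tree avoids $F$ and is accurate on both $D$ and $D^0$. It gives the same output on both, so $\|f(D)-f(D^0)\|_\infty\le2\alpha$. The map $D\mapsto D^0$ takes neighbors to neighbors. Hence $\cM(D^0)$ is the required algorithm, and it never reads a cell of $F$.
\end{proof}

\end{document}
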